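# When the Leak Has One Peak: A Sharp Threshold for Bell-Shaped Membership Signals in Rectified Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A Rectified Flow fits its training samples better than fresh ones, and this *membership signal* varies along the path $X_\lambda=(1-\lambda)X_0+\lambda X_1$. Sesmat et al. (2026) proved that it has a single peak for isotropic Gaussian data and a linear model, and argued heuristically that the bell shape is universal. We extend their theorem to non-Gaussian, anisotropic data and to nonlinear models, and we determine where the extension stops.

Suppose the curvature of the negative log-density, in units of the noise, lies between $\alpha$ and $\beta$. For every smoother with $p$ degrees of freedom trained on $n$ samples, the expected signal is $p/n$ times the irreducible variance. This is exact for Gaussian data and holds with an explicit error otherwise. The profile is bell-shaped in every dimension when $\beta/\alpha\le 9$, and the constant $9$ is optimal. We also find all pairs $(\alpha,\beta)$ that force a bell. Without a curvature bound, Gaussian data approximate every continuous shape after vertical rescaling. Finally, when each sample receives several noise draws, the peak of the relative signal depends on the model.

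## 1. Introduction

Privacy audits of generative models exploit small differences in how a model treats samples it has and has not seen. For Rectified Flows (Liu et al., 2023; Lipman et al., 2023), the difference can be measured at any position $\lambda$ between noise and data. Following Sesmat et al. (2026), we call it the **membership signal**. If it has one peak whose position is set by the data, an auditor knows where to look and a defender knows where to act.

The existing guarantee is narrow. Theorem 4.2 of Sesmat et al. and its corollaries place the peak at $\sigma_0^2/(\sigma_0^2+\sigma_1^2)$ when noise and data are isotropic Gaussians and each coordinate is fitted by a one-parameter linear regression. Beyond that case, the support is heuristic and experimental. Which data distributions force a single peak, and for which models?

We answer through the covariance of the data given the interpolant. A ratio of two moments of this matrix satisfies a logistic differential inequality, in which the non-Gaussian term has a favorable sign. The worst case under a curvature constraint is therefore a Gaussian with two eigenvalues, and the threshold can be computed exactly.

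**Paper organization and contributions.** Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4.1 and 4.2 contain the main theorem: a finite-sample formula for the signal, and a single peak up to condition number $9$. The earlier setting has condition number $1$ and one degree of freedom. Section 4.3 gives the exact range of validity and shows that the bell shape is not universal. Section 4.4 treats networks with learned features, and Section 4.5 treats repeated noise draws. Appendix A contains the proofs.

## 2. Related Work

**Membership signals along the path.** The closest work is Sesmat et al. (2026), whose definitions we use. For general covariances they propose the peak location
$$\lambda_F^*=\frac{\operatorname{tr}(\Sigma_0^2)+\operatorname{tr}(\Sigma_0\Sigma_1)}{\operatorname{tr}((\Sigma_0+\Sigma_1)^2)},$$
and an appendix of theirs suggests working numerically with the Gaussian irreducible variance. Rao and Moyer (2026) independently observe a peak at the midpoint for standardized data, and attribute it to the vanishing correlation between interpolant and velocity. Mei et al. (2026) study the irreducible variance as a "velocity ambiguity profile". They compute it for isotropic Gaussians and their mixtures, and relate it to excess risk. We know of no earlier criterion for a single peak beyond isotropic Gaussian data.

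**Generalization of denoisers.** Learning curves are available for linear denoisers (Merger and Goldt, 2025), for random features with several noise draws per sample (George et al., 2025), and for kernels (Latourelle-Vigeant et al., 2026). Kaiser and Kollmann (2026) study a relative generalization gap that is largest at intermediate noise levels.

**Tools.** Writing the optimism of a fit in terms of leverages goes back to Mallows (1973); see Efron (2004). Derivatives of the minimum mean-square error were computed by Payaró and Palomar (2009) and Guo et al. (2011). The latter prove a single-crossing property by comparison with a scalar Gaussian, and our comparison is a second-order relative of theirs. We take the derivative identities from stochastic localization (Eldan, 2013; Lee and Vempala, 2017; El Alaoui and Montanari, 2022). Section 4.4 uses a nonconvex analogue of the statistical dimension of a cone (Amelunxen et al., 2014).

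## 3. Mathematical Setup

### 3.1 Distributions and Interpolation

Let $X_0\sim\mathcal N(0,\Sigma_0)$, with $\Sigma_0\succ0$, and $X_1\sim p_1$ be independent in $\mathbb R^d$. Write $\Sigma_1=\operatorname{Cov}(X_1)$ and
$$X_\lambda=(1-\lambda)X_0+\lambda X_1,\qquad V=X_1-X_0,$$
$$v^*(x,\lambda)=\mathbb E[V\mid X_\lambda=x],\qquad \sigma^2_{\rm irr}(\lambda)=\mathbb E\|V-v^*(X_\lambda,\lambda)\|^2 .$$
A function on $[0,1]$ is **bell-shaped** if, for some $\lambda^*\in(0,1)$, it increases strictly on $[0,\lambda^*]$ and decreases strictly on $[\lambda^*,1]$.

**Assumption 3.1 (Bounded curvature).** The law $p_1$ has density $e^{-U}$ with $U\in C^2$, and for some $0<\alpha\le\beta$,
$$\alpha\Sigma_0^{-1}\preceq\nabla^2U\preceq\beta\Sigma_0^{-1}.$$

We set
$$\kappa=\frac\beta\alpha,\qquad \rho=4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,$$
so that $\rho\le1$ exactly when $\kappa\le9$. The data may be skewed and have dependent coordinates, and $\Sigma_1$ need not commute with $\Sigma_0$. Isotropic Gaussians have $\alpha=\beta=\sigma_0^2/\sigma_1^2$.

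### 3.2 Training Set and the Membership Signal

The model $v_\theta$ is trained on $n$ independent copies of $(X_0,X_1)$. These give inputs $x_\lambda^{(i)}$, targets $v^{(i)}$ and residuals $\epsilon_i=v^{(i)}-v^*(x^{(i)}_\lambda,\lambda)$. The membership signal of Sesmat et al. is
$$G_n(\lambda)=\frac1n\sum_{i=1}^n\big\langle v_\theta(x^{(i)}_\lambda,\lambda)-v^*(x^{(i)}_\lambda,\lambda),\,\epsilon_i\big\rangle .$$
It enters the training loss with coefficient $-2$. Its counterpart on fresh samples has mean zero.

**Assumption 3.2 (Smoother with $p$ degrees of freedom).** For each $\lambda$ and each output coordinate $j$,
$$v_\theta(x^{(i)}_\lambda,\lambda)_j=\sum_{k=1}^n H^j_{ik}\,v^{(k)}_j .$$
The matrices $H^j$ are measurable functions of the inputs $(x_\lambda^{(i)})_i$ and of an independent seed. Their entries are bounded, $0\le H^j_{ii}\le1$, and $\mathbb E\operatorname{tr}H^j=p$, where $p\in(0,n]$ does not depend on $j$ or $\lambda$.

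The dependence on the inputs may be arbitrarily nonlinear, and the model class need not contain $v^*$. Examples are:

- least squares on $p$ fixed or random features with a full-rank design;
- kernel ridge regression tuned to $p$ degrees of freedom;
- $k$-nearest-neighbor regression, where $H^j_{ii}=1/k$;
- any model that interpolates the training set, where $H^j=I$.

In these examples $H^j$ does not depend on $j$. In that case we put $r=(\operatorname{tr}\Sigma_0)^2/\operatorname{tr}(\Sigma_0^2)$, which equals $d$ for isotropic noise. Otherwise we put $r=1$.

### 3.3 Posterior Covariance Structure

For $\lambda<1$ let $t=\lambda/(1-\lambda)$, and define
$$S=\operatorname{Cov}(\Sigma_0^{-1/2}X_1\mid X_\lambda),\qquad 
\mu(t)=\frac{\mathbb E\operatorname{tr}(\Sigma_0S)}{\mathbb E\operatorname{tr}(\Sigma_0S^2)}-t^2 .$$
We call $\mu$ the **effective precision**. For isotropic Gaussians it is the constant $\sigma_0^2/\sigma_1^2$.

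## 4. Theoretical Analysis

We first describe the critical points of $\sigma^2_{\rm irr}$ (Section 4.1). We then state the main theorem (Section 4.2) and its converse (Section 4.3). Sections 4.4 and 4.5 examine the role of the model.

### 4.1 The Critical Point: A Fixed Point of the Effective Precision

**Proposition 4.1 (Logistic inequality).** *Under Assumption 3.1, $\mu$ is continuously differentiable, takes values in $[\alpha,\beta]$, and satisfies*
$$\frac{d}{d\lambda}\log\sigma^2_{\rm irr}(\lambda)=\frac{2(1+t)\,(\mu(t)-t)}{\mu(t)+t^2},\tag{1}$$
$$\mu'(t)\le\frac{4t\,(\mu(t)-\alpha)(\beta-\mu(t))}{(\alpha+t^2)(\beta+t^2)}.\tag{2}$$
*Equality holds in (2) if $\Sigma_0^{-1/2}X_1$ is Gaussian with covariance eigenvalues in $\{1/\alpha,1/\beta\}$.*

The critical points are thus the solutions of $\mu(t)=t$. For every $\kappa$, they correspond to values of $\lambda$ in $[\alpha/(1+\alpha),\,\beta/(1+\beta)]$.

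### 4.2 Log-Concave Case: One Peak up to Condition Number Nine

**Theorem 4.2 (Size and shape of the membership signal).** *Let Assumptions 3.1 and 3.2 hold, with any $n,d\ge1$.*

*(a) For every $\lambda\in[0,1]$,*
$$\mathbb E[G_n(\lambda)]=\frac pn\,\sigma^2_{\rm irr}(\lambda)\,(1+e(\lambda)),\qquad |e(\lambda)|\le\eta:=(\kappa-1)\sqrt{\frac{2\log(n/p)}{r}} .$$
*Moreover $e\equiv0$ if $p_1$ is Gaussian, or if all leverages $H_{ii}^j$ equal $p/n$.*

*(b) If $\kappa\le9$, then $\mu$ has a unique fixed point $t^*$, and $\sigma_{\rm irr}^2$ is bell-shaped with peak $\lambda^*=t^*/(1+t^*)$. Furthermore,*
$$\sigma^2_{\rm irr}(\lambda)\le\sigma^2_{\rm irr}(\lambda^*)\,e^{-(1-\rho)(\lambda-\lambda^*)^2}.\tag{3}$$

*(c) The constant $9$ is optimal. For each $\kappa>9$ there is a Gaussian $p_1$ that satisfies Assumption 3.1 with $\Sigma_0=I_d$ and $\beta/\alpha=\kappa$, and for which $\mathbb E[G_n]$ has at least two strict local maxima.*

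**Corollary 4.3 (Peak location and boundary behavior).** *Under the assumptions of Theorem 4.2, if $\kappa\le9$ and $e\equiv0$, then $\mathbb E[G_n]$ is uniquely maximized at $\lambda^*$ and is minimized only at an endpoint. If $\kappa<9$ and $\eta<1$, every $\lambda$ with $\mathbb E[G_n(\lambda)]\ge\mathbb E[G_n(\lambda^*)]$ satisfies*
$$(\lambda-\lambda^*)^2\le\frac1{1-\rho}\log\frac{1+\eta}{1-\eta}.$$

For fixed $\kappa<9$, isotropic noise and $\log(n/p)=o(d)$, all the models listed in Section 3.2 therefore peak within $o(1)$ of the same point.

**Corollary 4.4 (Gaussian data).** *For Gaussian $p_1$, any $\Sigma_0,\Sigma_1\succ0$, and any model satisfying Assumption 3.2,*
$$\mathbb E[G_n(\lambda)]=\frac pn\,\sigma_{\rm irr}^2(\lambda),\qquad \sigma^2_{\rm irr}(\lambda)=\operatorname{tr}\big[\big((1-\lambda)^2\Sigma_1^{-1}+\lambda^2\Sigma_0^{-1}\big)^{-1}\big].\tag{4}$$
*If $p_1$ is centered, $n\ge d+2$, and the model is least squares over all linear maps, then the expected test loss exceeds the expected training loss by $\big(\frac dn+\frac d{n-d-1}\big)\sigma^2_{\rm irr}(\lambda)$.*

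**Comparison with the isotropic theorem.** Taking $\kappa=1$ and $p=1$ recovers the peak $\sigma_0^2/(\sigma_0^2+\sigma_1^2)$, and gives $\mathbb E[G_n]=\sigma^2_{\rm irr}/n$. Sesmat et al. state the factor $\frac{n-1}{n(n-2)}$ in place of $\frac1n$. Their expression is half the expected train–test gap. It differs slightly from $\mathbb E[G_n]$ because the mean approximation error is $\sigma_{\rm irr}^2/n$ on training inputs and $\sigma^2_{\rm irr}/(n-2)$ on fresh ones. Their peak location is unaffected.

Without isotropy, $\lambda^*$ can differ from $\lambda_F^*$. For $\Sigma_0=I_4$ and $\Sigma_1=\operatorname{diag}(3,\frac13,\frac13,\frac13)$, we have $\kappa=9$ and (4) is symmetric about $\frac12$. Hence $\lambda^*=\frac12$, whereas $\lambda^*_F=\frac38$.

### 4.3 General Case: Where the Bell Shape Ends

**Theorem 4.5 (Exact range of validity).** *Fix $0<\alpha\le\beta$. The profile $\sigma^2_{\rm irr}$ is bell-shaped for all $d$, $\Sigma_0$ and $p_1$ satisfying Assumption 3.1 if and only if*
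$$3(\alpha+\beta)\le\min_{t>0}\Big(t^2+4t+\frac{4\alpha\beta}t+\frac{\alpha\beta}{t^2}\Big).\tag{5}$$
*If (5) fails, there is a Gaussian example with $\Sigma_0=I_d$ and at least two strict local maxima.*

The failure is already visible in the plane. Take $\Sigma_0=\operatorname{diag}(1,s)$ and $\Sigma_1=\operatorname{diag}(s,1)$ with $s>1$, so that $\kappa=s^2$ and $\lambda_F^*=\frac12$. With $x=2\lambda-1$, formula (4) gives
$$\frac{\sigma^2_{\rm irr}(1/2)}{\sigma^2_{\rm irr}(\lambda)}=1+\frac{x^2(1+x^2-\rho)}{1+x^2}.$$
For $s>3$, the point $\lambda_F^*$ is a local minimum of the expected signal. For $s\ge6$ we have $\rho>2$, and $\lambda_F^*$ is the unique global *minimum*.

With no bound on $\kappa$, much more can happen.

**Theorem 4.6 (Every shape occurs).** *Let $f:[0,1]\to\mathbb R$ be continuous and let $\delta>0$. There are a dimension $d$, a nondegenerate Gaussian $p_1$ and constants $c_0,c_1>0$ such that, with $\Sigma_0=I_d$,*
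$$\sup_{\lambda\in[0,1]}\Big|\frac{\sigma^2_{\rm irr}(\lambda)-c_0}{c_1}-f(\lambda)\Big|<\delta .$$

By Corollary 4.4, the expected signal and the least-squares train–test gap can thus have arbitrarily many peaks, near any prescribed positions. The relative amplitude $c_1/c_0$ may be small.

### 4.4 Why Learned Features Leave the Peak in Place

A network trained end to end is generally not a smoother. For Gaussian data, symmetry can replace Assumption 3.2.

Call a nonempty class $\mathcal F$ of continuous functions on $\mathbb R^d$ *invariant* if it contains $c\,(f\circ L)+\ell$ whenever $f\in\mathcal F$, $c>0$, $L$ is an invertible affine map and $\ell$ is affine. Multilayer perceptrons of any fixed depth and width, with a linear output layer and an affine skip connection, form such a class. A least-squares fit means a global minimizer of the training loss. If none exists, it means a limit of fitted values along a minimizing sequence.

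**Proposition 4.7 (Learned features).** *Let $p_1$ be a nondegenerate Gaussian. Suppose each output coordinate is fitted by least squares over an invariant class of scalar functions. Then $\mathbb E[G_n(\lambda)]=\frac pn\sigma^2_{\rm irr}(\lambda)$, with $p\in(0,n]$ independent of $\lambda$. If $\Sigma_1$ is a multiple of $\Sigma_0$, the same holds for a joint fit over an invariant class of $\mathbb R^d$-valued functions.*

### 4.5 Why Resampled Noise Moves It

So far, as in the earlier theorem, each data point has one noise draw. For Gaussian data the *relative* signal $\mathbb E[G_n]/\sigma^2_{\rm irr}$ is then constant in $\lambda$. In practice, training redraws the noise. We therefore pair each of the $n$ data points with $K$ independent noise vectors, and define $G_{n,K}$ as $G_n$ with the average taken over all $nK$ pairs.

**Theorem 4.8 (Several noise draws).** *Let $X_0\sim\mathcal N(0,\sigma_0^2I_d)$ and $X_1\sim\mathcal N(0,\sigma_1^2I_d)$. Fit the $nK$ pairs by least squares over polynomial maps of degree at most $k$, where $k\ge1$. Put $u=\lambda^2\sigma_1^2/((1-\lambda)^2\sigma_0^2+\lambda^2\sigma_1^2)$. Then*
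$$\lim_{n\to\infty}\frac{n\,\mathbb E[G_{n,K}(\lambda)]}{\sigma^2_{\rm irr}(\lambda)}=\frac1K\binom{d+k}k+\Big(1-\frac1K\Big)(1-u)\sum_{j=0}^k\binom{d+j}ju^j .$$
*For $K\ge2$ this limit is bell-shaped in $\lambda$. Its peak does not depend on $K$, and as $d\to\infty$ the peak tends to*
$$\frac{\sqrt k\,\sigma_0}{\sqrt k\,\sigma_0+\sigma_1}.$$

In high dimension, the relative signal thus peaks where the signal-to-noise ratio $u/(1-u)$ equals the degree of the model.

## 5. Discussion

**Limitations.** As in the theorem we extend, a separate model is fitted at each $\lambda$, and the object of study is the expected signal. We do not analyze the success rate of attacks. Assumption 3.1 excludes multimodal data and data supported on a manifold. For non-Gaussian data and nonconstant leverages, the signal is within a factor $1\pm\eta$ of the profile, but we do not prove that it is exactly unimodal. Proposition 4.7 concerns global minimizers and says nothing about early stopping. Theorem 4.8 is asymptotic and limited to isotropic Gaussians.

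**Implications.** For well-conditioned data and fixed pairs, our results justify locating the peak with a cheap proxy model. For ill-conditioned data, an audit should scan the whole path, since $\lambda_F^*$ can be the position of least signal. With resampled noise, a proxy of different complexity can peak elsewhere.

In their noise-scaling experiment on standardized latents, Sesmat et al. report peaks of a normalized gap in $[0.3,0.4]$, $[0.5,0.6]$ and $[0.6,0.7]$. With $k=1$ and $\sigma_0/\sigma_1=\frac12,1,2$, Theorem 4.8 gives $\frac13,\frac12,\frac23$. This agreement is only suggestive, because their models are Transformers.

## 6. Conclusion

The bell-shaped profile of the membership signal extends to non-Gaussian, anisotropic data and to nonlinear models, up to condition number $9$ in every dimension. Inequality (5) lists exactly the curvature bounds that guarantee it. Outside that range, it fails even for Gaussian data.

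## Impact Statement

These results indicate when a privacy audit or defense may focus on one interpolation time, and when doing so can miss the leakage. We introduce no new attack.

## Appendix A. Proofs

### A.1 Notation and Standard Facts

Let $X=\Sigma_0^{-1/2}X_1$ and $Z=\Sigma_0^{-1/2}X_0$, and put
$$\gamma=t^2,\qquad a=\alpha+\gamma,\qquad b=\beta+\gamma .$$
For $0<\lambda<1$, observing $X_\lambda$ is equivalent to observing $Y=\gamma X+\sqrt\gamma Z$. Given $Y=y$, the vector $X$ has density proportional to $e^{-\Psi}$, where
$$\Psi(x)=U(\Sigma_0^{1/2}x)+\tfrac\gamma2\|x\|^2-\langle y,x\rangle,\qquad aI\preceq\nabla^2\Psi\preceq bI .$$
For $\lambda=0$ the same description holds with $\gamma=0$ and $y=0$. Since $V=(X_1-X_\lambda)/(1-\lambda)$,
$$\operatorname{Cov}(V\mid X_\lambda)=(1+t)^2\,\Sigma_0^{1/2}S\,\Sigma_0^{1/2}.\tag{6}$$

We use two published results.

**(F1)** (Bakry et al., 2014, Chapters 4 and 5.) Consider a probability density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succeq cI$ and $c>0$. Then $\operatorname{Var}f\le c^{-1}\mathbb E\|\nabla f\|^2$. Also, every $L$-Lipschitz $f$ satisfies $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2L^2/(2c)}$ for all real $s$.

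**(F2)** (Eldan, 2013; Lee and Vempala, 2017; see El Alaoui and Montanari, 2022, for this formulation.) Let $X$ be log-concave and let $Y_\gamma=\gamma X+B_\gamma$, with $B$ an independent standard Brownian motion. Let $m$ and $S$ be the mean and covariance of $X$ given $Y_\gamma$. Then, for a standard Brownian motion $\tilde B$,
$$dS=\sum_{k=1}^dT_k\,d\tilde B_k-S^2\,d\gamma,\qquad T_k=\mathbb E\big[(X-m)_k\,(X-m)(X-m)^\top\mid Y_\gamma\big].$$

Apply (F1) to linear functions under the posterior to get $S\preceq I/a$. For a unit vector $w$, integration by parts under the posterior gives
$$\operatorname{Cov}(\langle w,X\rangle,\partial_w\Psi)=1,\qquad \operatorname{Var}(\partial_w\Psi)=\mathbb E\,\partial_w^2\Psi\le b .$$
By Cauchy–Schwarz, $w^\top Sw\ge1/b$. Thus
$$b^{-1}I\preceq S\preceq a^{-1}I.\tag{7}$$
By (6) and (7), $\sigma_{\rm irr}^2(\lambda)\to\operatorname{tr}\Sigma_0=\sigma^2_{\rm irr}(1)$ as $\lambda\to1$. It therefore suffices to study the shape on $[0,1)$.

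### A.2 Proof of Proposition 4.1: Logistic Inequality

Let $M_j(\gamma)=\mathbb E\operatorname{tr}(\Sigma_0S^j)$, and let a dot denote $d/d\gamma$. By (F2) and Itô's formula, $S^2$ has drift $-2S^3+\sum_kT_k^2$.

The processes $S$ and $T_k$ are continuous. They are uniformly bounded by (F1), because every posterior is $\alpha$-strongly log-concave. Hence the stochastic integrals have mean zero, $M_1$ and $M_2$ are $C^1$, and
$$\dot M_1=-M_2,\qquad \dot M_2=-2M_3+\sum_k\mathbb E\operatorname{tr}(\Sigma_0T_k^2)\ge-2M_3 .\tag{8}$$
The inequality holds because each $T_k$ is symmetric, so $T_k^2\succeq0$.

Put $z=M_1/M_2=\mu+\gamma$. By (7), $aS^2\preceq S\preceq bS^2$. So $a\le z\le b$, that is, $\alpha\le\mu\le\beta$.

By (6), $\sigma^2_{\rm irr}=(1+t)^2M_1(t^2)$. Since $dt/d\lambda=(1+t)^2$,
$$\frac d{d\lambda}\log\sigma^2_{\rm irr}=(1+t)^2\Big(\frac2{1+t}-\frac{2t}{\mu+t^2}\Big),$$
which is (1).

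Again by (7), $S(I-aS)(bS-I)\succeq0$. Taking the trace against $\Sigma_0$ and then the expectation gives
$$ab\,M_3\le(a+b)M_2-M_1 .\tag{9}$$
Combining (8) and (9),
$$\dot\mu=-2-\frac{M_1\dot M_2}{M_2^2}\le-2+\frac{2z(a+b-z)}{ab}=\frac{2(z-a)(b-z)}{ab}.$$
Multiplying by $d\gamma/dt=2t$ gives (2).

In the stated Gaussian case, $T_k=0$ and the eigenvalues of $S$ lie in $\{1/a,1/b\}$. Both (8) and (9) are then equalities. ∎

### A.3 Proof of Theorem 4.2: Size and Shape

#### A.3.1 Concentration of the Conditional Variance

**Lemma A.1.** *Let $\lambda<1$, let $W\succeq0$ be nonzero, and put $\zeta=\operatorname{tr}(WS)/\mathbb E\operatorname{tr}(WS)-1$. Then, for all real $s$,*
$$\mathbb Ee^{s\zeta}\le e^{s^2\nu^2/2},\qquad\nu=(\kappa-1)\frac{\|W\|_F}{\operatorname{tr}W}.$$

*Proof.* View $\tau=\operatorname{tr}(WS)$ as a function of $y$. Fix $y$, let $m$ be the posterior mean, and put $f(x)=(x-m)^\top W(x-m)$. For a unit vector $w$, differentiation under the integral gives
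$$\partial_w\tau(y)=\operatorname{Cov}_y(f,\langle w,X\rangle).$$
The term arising from the dependence of $m$ on $y$ vanishes because $\mathbb E_y(X-m)=0$.

Integration by parts gives $\operatorname{Cov}_y(f,\partial_w\Psi)=\mathbb E_y\,\partial_wf=0$. We may therefore replace $\langle w,x\rangle$ by
$$g(x)=\langle w,x\rangle-b^{-1}\partial_w\Psi(x),$$
whose gradient has norm at most $(\beta-\alpha)/b$. By (F1) and (7),
$$\operatorname{Var}_yg\le\frac{(\beta-\alpha)^2}{ab^2},\qquad\operatorname{Var}_yf\le\frac4a\operatorname{tr}(WSW)\le\frac{4\|W\|_F^2}{a^2}.$$
By Cauchy–Schwarz, $\|\nabla\tau\|\le2(\beta-\alpha)\|W\|_F/(a^{3/2}b)$.

The pair $(\sqrt\alpha X,Z)$ satisfies (F1) with $c=1$. The vector $Y$ is its image under a linear map of norm $\sqrt{\gamma^2/\alpha+\gamma}=\sqrt{\gamma a/\alpha}$. As a function of this pair, $\tau$ has Lipschitz constant at most
$$\frac{2(\beta-\alpha)\|W\|_F\sqrt{\gamma/\alpha}}{ab}\le\frac{(\kappa-1)\|W\|_F}b,$$
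where we used $a\ge2\sqrt{\alpha\gamma}$. Since $\mathbb E\tau\ge\operatorname{tr}W/b$ by (7), the claim follows from (F1). ∎

#### A.3.2 The Expected Signal: Part (a)

Given the inputs and the seed, the residuals are independent and centered. Put $\tau_j(x)=\operatorname{Var}(V_j\mid X_\lambda=x)$. Substituting $v^{(k)}=v^*(x_\lambda^{(k)},\lambda)+\epsilon_k$ in Assumption 3.2 yields
$$\mathbb E[G_n]=\frac1n\sum_{j=1}^d\sum_{i=1}^n\mathbb E\big[H^j_{ii}\,\tau_j(x^{(i)}_\lambda)\big].$$
This equals $\frac pn\sigma_{\rm irr}^2$ if all leverages equal $p/n$, or if each $\tau_j$ is constant. The latter holds for Gaussian data, and for all data at $\lambda\in\{0,1\}$.

Now let $0<\lambda<1$, and suppose first that $H^j=H$ for all $j$. Draw an index $i$ uniformly, independently of everything else, and put $h=H_{ii}$. Let $\zeta$ be the variable of Lemma A.1 with $W=\Sigma_0$, evaluated at $x_\lambda^{(i)}$. Then $0\le h\le1$, $\mathbb Eh=p/n$ and $\nu=(\kappa-1)/\sqrt r$. By (6), $e(\lambda)=\mathbb E[h\zeta]/\mathbb Eh$. Jensen's inequality gives, for all real $s$,
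$$\exp(s\,e(\lambda))\le\frac{\mathbb E[h\exp(s\zeta)]}{\mathbb Eh}\le\frac np\exp(s^2\nu^2/2).$$
Optimizing over $s$ gives $|e(\lambda)|\le\nu\sqrt{2\log(n/p)}=\eta$.

If $H^j$ depends on $j$, apply the same argument to each coordinate, with $W=w_jw_j^\top$ and $w_j$ the $j$-th column of $\Sigma_0^{1/2}$. Here $\|W\|_F=\operatorname{tr}W$. Summing over $j$ gives the bound with $r=1$. ∎

#### A.3.3 Uniqueness of the Critical Point

Define
$$\begin{aligned}P(t)&=(\alpha+t^2)(\beta+t^2)-4t(t-\alpha)(\beta-t)\\&=t^4+4t^3-3(\alpha+\beta)t^2+4\alpha\beta t+\alpha\beta .\end{aligned}$$
Condition (5) says precisely that $P\ge0$ on $(0,\infty)$.

**Lemma A.2.** *If $P\ge0$ on $(0,\infty)$, then $\mu$ has a unique fixed point $t^*$, and $\sigma^2_{\rm irr}$ is bell-shaped with peak $t^*/(1+t^*)$.*

*Proof.* Let $D(t)=\mu(t)-t$. We have
$$(\mu-\alpha)(\beta-\mu)-(t-\alpha)(\beta-t)=(\alpha+\beta-\mu-t)\,D .$$
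So (2) can be written as
$$D'\le\chi D-\frac P{ab},\qquad\chi(t)=\frac{4t(\alpha+\beta-\mu(t)-t)}{ab}.\tag{10}$$
The function $\chi$ is continuous, and $P\ge0$ has finitely many zeros. Hence $D(t)\exp(-\int_0^t\chi)$ is strictly decreasing. It is positive for $t<\alpha$ and negative for $t>\beta$. Thus $D$ has exactly one zero, where it passes from positive to negative. Now apply (1). ∎

#### A.3.4 The Threshold and the Envelope: Part (b)

For $y,t>0$, the arithmetic–geometric mean inequality gives
$$(y-\alpha)(\beta-y)\le(\sqrt\beta-\sqrt\alpha)^2y,\qquad ab\ge(\sqrt\beta+\sqrt\alpha)^2t^2 .$$
Consequently
$$\frac{4t(y-\alpha)(\beta-y)}{ab}\le\rho\,\frac yt .\tag{11}$$
Let $\kappa\le9$, so that $\vartheta:=1-\rho\in[0,1]$. Taking $y=t$ in (11) shows that $P\ge0$, and Lemma A.2 gives the bell shape.

To prove (3), take $y=\mu(t)$ in (11). With (2), this gives $\mu'\le\rho\mu/t$. So $q=\mu/t$ satisfies $(\log q)'\le-\vartheta/t$ and $q(t^*)=1$. Identity (1) reads
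$$\frac d{d\lambda}\log\sigma^2_{\rm irr}=\frac{2(q-1)}{(1-\lambda)q+\lambda}.$$
We use the inequality $1-x^\vartheta\ge\vartheta(1-x)$ for $0<x\le1$.

For $\lambda>\lambda^*$ we have $q\le(t^*/t)^\vartheta\le1$, so the denominator is at most $1$. The derivative is then at most
$$-2(1-q)\le-2\vartheta\Big(1-\frac{t^*}t\Big)=-2\vartheta\,\frac{\lambda-\lambda^*}{\lambda(1-\lambda^*)}\le-2\vartheta(\lambda-\lambda^*).$$

For $\lambda<\lambda^*$ we have $1/q\le(t/t^*)^\vartheta\le1$, so the denominator is at most $q$. The derivative is then at least
$$2\Big(1-\frac1q\Big)\ge2\vartheta\Big(1-\frac t{t^*}\Big)\ge2\vartheta(\lambda^*-\lambda).$$

Integrating from $\lambda^*$ gives (3). ∎

#### A.3.5 Optimality: Part (c)

**Lemma A.3.** *If $P(t_0)<0$ for some $t_0>0$, then some Gaussian $p_1$ satisfying Assumption 3.1 with $\Sigma_0=I_d$ has a profile $\sigma^2_{\rm irr}$ with at least two strict local maxima.*

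*Proof.* The definition of $P$ forces $\alpha<t_0<\beta$. For $w\in(0,1)$, take
$$\Sigma_0=\operatorname{diag}(w,1-w),\qquad \Sigma_1=\operatorname{diag}\big(w/\alpha,(1-w)/\beta\big).$$
The effective precision of this Gaussian pair is
$$\mu_w(t)=\frac{w\alpha/a^2+(1-w)\beta/b^2}{w/a^2+(1-w)/b^2}.$$
As $w$ runs from $0$ to $1$, it moves continuously from $\beta$ to $\alpha$. Choose $w$ with $\mu_w(t_0)=t_0$.

For this pair (2) is an equality, and hence so is (10). Thus $D'(t_0)=-P(t_0)/(ab)>0$. There are therefore $t_-<t_0<t_+$ with $D(t_-)<0<D(t_+)$.

These two inequalities persist when $w$ is replaced by a nearby rational $k/d$. The function $\mu_{k/d}$ is also the effective precision for $\Sigma_0=I_d$ and a covariance $\Sigma_1$ with $k$ eigenvalues $1/\alpha$ and $d-k$ eigenvalues $1/\beta$. For that pair, $D$ has signs $+,-,+,-$ at $0$, $t_-$, $t_+$ and large $t$. By (1), $\sigma^2_{\rm irr}$ has two local maxima. They are strict because $\sigma^2_{\rm irr}$ is a nonconstant rational function. ∎

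For part (c), take $\alpha=\kappa^{-1/2}$ and $\beta=\kappa^{1/2}$. Then $P(1)=10-3(\kappa^{1/2}+\kappa^{-1/2})$, which is negative for $\kappa>9$. Apply Lemma A.3 and part (a). ∎

### A.4 Proofs of Corollaries 4.3 and 4.4: Peak Location and Gaussian Data

The first claim of Corollary 4.3 is immediate from the bell shape. For the second, part (a) and (3) give
$$1-\eta\le(1+\eta)\,e^{-(1-\rho)(\lambda-\lambda^*)^2},$$
and we take logarithms.

For Gaussian data, $\operatorname{Cov}(X_1\mid X_\lambda)=(\Sigma_1^{-1}+t^2\Sigma_0^{-1})^{-1}$. Together with (6) and part (a), this gives (4).

In the Gaussian case the residuals are independent of the inputs. The expected training loss of linear least squares is therefore $(1-d/n)\sigma^2_{\rm irr}$. Its expected test loss is
$$\sigma^2_{\rm irr}\Big(1+\mathbb E\operatorname{tr}\Big[\Big(\sum_iz_iz_i^\top\Big)^{-1}\Big]\Big),$$
where $z_i\sim\mathcal N(0,I_d)$ are the whitened inputs. The inverse Wishart matrix has mean $I_d/(n-d-1)$, which gives the stated gap. ∎

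### A.5 Proof of Theorem 4.5: Exact Range of Validity

Condition (5) is equivalent to $P\ge0$ on $(0,\infty)$. Lemma A.2 proves sufficiency. Lemma A.3 proves necessity and supplies the example. ∎

### A.6 Proof of Theorem 4.6: Every Shape Occurs

Put $x=2\lambda-1$ and $\Sigma_0=I_d$. By (4), an eigenvalue $(1-y)/(1+y)$ of $\Sigma_1$, with $y\in(-1,1)$, contributes to $\sigma_{\rm irr}^2$ the term
$$J(x,y)=\frac{2(1-y)}{1-2xy+x^2}.$$
Since $1-2xy+x^2\ge1-y^2$, we have $0<J(x,y)\le2/(1+y)$.

Let $\mathsf U_k$ be the Chebyshev polynomials of the second kind. They are orthonormal for the measure $\frac2\pi\sqrt{1-y^2}\,dy$. For $|x|<1$ they satisfy $\sum_k\mathsf U_k(y)x^k=(1-2xy+x^2)^{-1}$, uniformly in $y\in[-1,1]$.

Choose a polynomial $Q(x)=\sum_kq_kx^k$ at uniform distance less than $\delta/2$ from $f((1+x)/2)$. Choose $\omega>0$ so small that $1+\omega\sum_kq_k\mathsf U_k>0$ on $[-1,1]$. Define the positive measure
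$$\Lambda(dy)=\Big(1+\omega\sum_kq_k\mathsf U_k(y)\Big)\frac{\sqrt{1-y^2}}{\pi(1-y)}\,dy .$$
Orthonormality gives
$$\int J(x,y)\,\Lambda(dy)=1+\omega Q(x)\qquad(|x|<1).$$

The bound $2/(1+y)$ is $\Lambda$-integrable. So the identity extends to $x=\pm1$, and restricting $y$ to a large compact subinterval of $(-1,1)$ changes the integral by a uniformly small amount. For $y$ in that subinterval and $x\in[-1,1]$, the function $J$ is uniformly continuous. Riemann sums with rational weights therefore give points $y_l\in(-1,1)$ and positive integers $m_l,N$ with
$$\sup_{|x|\le1}\Big|\frac1N\sum_lm_lJ(x,y_l)-1-\omega Q(x)\Big|<\frac{\omega\delta}2 .$$
Let $\Sigma_1$ have the eigenvalue $(1-y_l)/(1+y_l)$ with multiplicity $m_l$. The theorem follows with $c_0=N$ and $c_1=N\omega$. ∎

### A.7 Proof of Proposition 4.7: Learned Features

For Gaussian data, $v^*$ is affine. The residuals have law $\mathcal N(0,\Gamma)$ and are independent of the inputs, where $\Gamma=((1-\lambda)^2\Sigma_1^{-1}+\lambda^2\Sigma_0^{-1})^{-1}$.

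Let $\mathcal C\subset\mathbb R^n$ be the closure of $\{(f(x_\lambda^{(i)}))_i:f\in\mathcal F\}$. It is a closed cone, and it is stable under adding the values of an affine function. It does not change when the inputs are centered and whitened. It is thus determined by $n$ independent standard Gaussian vectors, in a way that does not involve $\lambda$.

Fix a coordinate $j$, and let $\epsilon\in\mathbb R^n$ collect its residuals. The vector $y$ of fitted values minus values of $v_j^*$ is a nearest point of $\mathcal C$ to $\epsilon$. Optimality along the ray through $y$ gives $\langle y,\epsilon-y\rangle=0$. Hence, for any choice of nearest point,
$$\langle y,\epsilon\rangle=\|\epsilon\|^2-\operatorname{dist}(\epsilon,\mathcal C)^2 .$$
The distance is an infimum of continuous functions of the inputs and $\epsilon$, so it is measurable.

The right side is homogeneous of degree two in $\epsilon$. Also $\epsilon=\sqrt{\Gamma_{jj}}\,\xi$, with $\xi\sim\mathcal N(0,I_n)$ independent of the inputs. Summing over $j$,
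$$n\,\mathbb E[G_n]=p\operatorname{tr}\Gamma=p\,\sigma^2_{\rm irr},\qquad p=\mathbb E\big[\|\xi\|^2-\operatorname{dist}(\xi,\mathcal C)^2\big].$$
Here $1\le p\le n$, because $\mathcal C$ contains the constant vectors.

If $\Sigma_1$ is a multiple of $\Sigma_0$, then $\Gamma=\sigma^2_{\rm irr}(\lambda)\,\Sigma_0/\operatorname{tr}\Sigma_0$. The whole residual array is then $\sigma_{\rm irr}(\lambda)$ times an array whose law does not depend on $\lambda$. The same argument applies to the cone of vector-valued fits in $\mathbb R^{n\times d}$. ∎

### A.8 Proof of Theorem 4.8: Several Noise Draws

#### A.8.1 Reduction to a Second Moment

With $X=X_1/\sigma_1$ and $Z=X_0/\sigma_0$, put
$$\bar Y=\sqrt u\,X+\sqrt{1-u}\,Z,\qquad\xi=\sqrt{1-u}\,X-\sqrt u\,Z .$$
These are independent standard Gaussian vectors. The input $X_\lambda$ is a positive multiple of $\bar Y$, and the residual is $\sigma_{\rm irr}\,\xi/\sqrt d$.

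Let $\psi$ be the vector of orthonormal Hermite polynomials $\mathrm{He}_{\mathbf a}/\sqrt{\mathbf a!}$ with $|\mathbf a|\le k$. It has $\binom{d+k}k$ entries. Index the training pairs by $i\le n$ and $l\le K$, and set
$$A_n=\frac1{nK}\sum_{i,l}\psi(\bar Y_{il})\psi(\bar Y_{il})^\top,\qquad B_n=\frac1{\sqrt n\,K}\sum_{i,l}\psi(\bar Y_{il})\,\xi_{il}^\top .$$
The model class contains $v^*$, so the fit minus $v^*$ is the orthogonal projection of the residuals onto the features. Hence $R_n:=nd\,G_{n,K}/\sigma_{\rm irr}^2$ satisfies
$$0\le R_n\le K^{-1}\sum_{i,l}\|\xi_{il}\|^2,$$
and $R_n=\operatorname{tr}(B_n^\top A_n^{-1}B_n)$ whenever $A_n$ is invertible.

The matrix $A_n$ is an average of $n$ i.i.d. matrices with mean $I$ and all moments finite. So $\mathbb E\|A_n-I\|^{12}=O(n^{-6})$, and the event $\|A_n-I\|>n^{-1/4}$ has probability $O(n^{-3})$.

Both $R_n$ and $\|B_n\|_F^2$ have $L^2$ norm $O(n)$. By Cauchy–Schwarz, this event contributes $O(n^{-1/2})$ to their expectations. On its complement, $R_n=(1+O(n^{-1/4}))\|B_n\|_F^2$.

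The summands of $B_n$ are centered. They are independent across $i$, and conditionally independent across $l$ given the data point. Thus $\mathbb E\|B_n\|_F^2$ does not depend on $n$, and
$$\lim_{n\to\infty}\mathbb ER_n=\frac dK\binom{d+k}k+\Big(1-\frac1K\Big)\,\mathbb E\big\|\mathbb E[\psi(\bar Y)\xi^\top\mid X]\big\|_F^2 .\tag{12}$$

#### A.8.2 The Shared Component

For $s,s'\in\mathbb R^d$, put $w=\sqrt u\,s+\sqrt{1-u}\,s'$. Integrating out $Z$ gives
$$\mathbb E\big[e^{\langle s,\bar Y\rangle+\langle s',\xi\rangle-\|s\|^2/2-\|s'\|^2/2}\mid X\big]=e^{\langle w,X\rangle-\|w\|^2/2}.$$
Comparing the coefficients of $s^{\mathbf a}s'_m$,
$$\mathbb E[\mathrm{He}_{\mathbf a}(\bar Y)\,\xi_m\mid X]=\sqrt{1-u}\;u^{|\mathbf a|/2}\,\mathrm{He}_{\mathbf a+\mathbf e_m}(X).$$
After division by $\sqrt{\mathbf a!}$, this has second moment $(1-u)u^{|\mathbf a|}(\mathbf a_m+1)$. Summing over $m$ and over $|\mathbf a|=j$ gives
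$$(1-u)u^j(d+j)\binom{d+j-1}j=d\,(1-u)u^j\binom{d+j}j .$$
Inserting this in (12) and dividing by $d$ proves the limit formula.

#### A.8.3 The Peak

Let $g(u)=(1-u)\sum_{j\le k}\binom{d+j}ju^j$. By Pascal's rule,
$$g(u)=\sum_{j=0}^k\binom{d+j-1}ju^j-\binom{d+k}ku^{k+1}.$$
So $g'(u)/u^k$ is strictly decreasing on $(0,1]$. Also $g'(0)=d>0$ and $g'(1)=-\sum_{j\le k}\binom{d+j}j<0$. Hence $g$ is bell-shaped.

The map $\lambda\mapsto u$ is an increasing bijection of $[0,1]$. For $K\ge2$ the limit is therefore bell-shaped in $\lambda$, and its peak does not depend on $K$.

As $d\to\infty$, $g(u)/\binom{d+k}k\to(1-u)u^k$ uniformly on $[0,1]$. The maximizer thus tends to $u=k/(k+1)$. This corresponds to $\lambda\sigma_1=\sqrt k\,(1-\lambda)\sigma_0$, which is the stated location. ∎
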